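# Conductance quantization in quiet chaotic cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the distribution of the conductance of a chaotic cavity whose shot noise is known to be small. The cavity has two ideal leads with $N\to\infty$ channels each, and any Dyson index $\beta>0$. Given that the noise per channel equals $p\le p_0<1/16$, the total conductance is asymptotically a comb of Gaussian peaks, uniformly as $p\to0$. The spacing, in conductance quanta, is the arithmetic-geometric mean of $1$ and $\sqrt{1-16p}$. For $1/N\ll p\ll1$ we find the depth of the valleys between the peaks. When the total noise is of order one and the conductance is a fraction $g\in(0,1)$ of $N$, the joint density depends on the fractional part of the conductance at speed $N^2$. For $g=1/2$ we obtain the phase diagram explicitly. It contains a line of first order transitions, below which a single channel is partially open.

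## Introduction

We consider a chaotic cavity attached to two ideal leads with $N$ channels each. In random matrix theory its transmission eigenvalues have joint density [1,2]
$$
f(\boldsymbol\lambda)\propto\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^{\alpha},\qquad \alpha=\frac\beta2-1,\quad\boldsymbol\lambda\in[0,1]^N. \tag{1}
$$
We fix any $\beta>0$. The total conductance and shot noise, in their natural units, are
$$
\mathcal G=NG=\sum_i\lambda_i,\qquad \mathcal S=NP=\sum_i\lambda_i(1-\lambda_i).
$$
Typically $P\simeq1/8$, and $\mathcal G$ is asymptotically Gaussian with variance $1/(8\beta)$ and mean
$$
\bar n=\frac N2+\frac{\beta-2}{4\beta}.
$$

The joint moments and the separate distributions at finite $N$ have been studied through Selberg integrals [3] and integrable systems [4]. The separate large deviations were found in [5]. Cunden, Facchi and Vivo [6] obtained the joint density $\mathcal P(g,p)$ of $(G,P)$ on the logarithmic scale $N^2$, for fixed $(g,p)$. They found five phases. In the central one, $G$ and $P$ are independent to leading order. At $g=1/2$ and $p<1/16$, the eigenvalues split into a cloud of nearly closed channels and a cloud of nearly open ones.

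A conductor with no shot noise has integer conductance, but this constraint disappears once $\mathcal S\ge1/4$. In this paper we ask whether a quiet cavity has a quantized conductance anyway, even when its total noise is of order $N$. The rate function cannot decide this, since it does not resolve changes of $\mathcal G$ of order one.

The closest earlier results concern log-gases supported on several intervals. There a linear statistic is asymptotically the sum of a Gaussian and a discrete Gaussian variable. This was predicted in [7] and proved in [8] for $\beta=2$ and in [9,10] for all $\beta$. It suggests the form of Theorem 1 at fixed $p$. Those theorems treat an unconstrained gas, in a potential analytic near a support that does not degenerate. Here the noise is fixed exactly, the weight $\lambda^\alpha$ is singular at an edge unless $\beta=2$, and the two clouds may shrink at any rate. Theorems 2 and 3 concern this shrinking regime.

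We borrow from Shcherbina [9] the idea of comparing the gas with independent one-cloud gases coupled by a quadratic form. We control those gases with the matrix models of Dumitriu and Edelman [11,12]. The detachment of one eigenvalue under a constraint is known in other problems, such as the purity of random states [13]. In Theorem 3 it has a different cause, namely that the number of open channels is an integer.

## Summary of results

Let $n=\#\{i:\lambda_i>1/2\}$ be the number of open channels. For $0<p<1/16$ let $K,E$ be the complete elliptic integrals of modulus $\kappa=4\sqrt p$. Put $\kappa'=\sqrt{1-16p}$, $K'=K(\kappa')$ and
$$
q=e^{-\pi K'/K},\qquad \Delta=\frac{\pi}{2K}=\mathrm{AGM}(1,\kappa'),\qquad \sigma^2=\frac1{4\beta}\Big(1-8p-\frac EK\Big).
$$

**Theorem 1 (the comb).** *Let $\hat n$ be an integer random variable with $\Pr(\hat n=j)\propto q^{\beta(j-\bar n)^2}$, and let $\mathcal N$ be an independent standard Gaussian. Fix $p_0<1/16$. As $N\to\infty$, the total variation distance between the law of $(n,\mathcal G)$ given $P=p$ and the law of*
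$$
\big(\hat n,\ \bar n+\Delta(\hat n-\bar n)+\sigma\mathcal N\big)
$$
*tends to zero, uniformly in $0<p\le p_0$.*

For example, at $p=1/32$ we have $q=e^{-\pi}$, $\Delta\simeq0.847$ and $\sigma\simeq0.073/\sqrt\beta$. The peaks are then more than $11\sqrt\beta$ standard deviations apart. Their weights depend on the parity of $N$. For $\beta=2$ there is one dominant peak at $N/2$ if $N$ is even, and there are two at $(N\pm\Delta)/2$ if $N$ is odd. As $p\uparrow1/16$, the comb merges into the usual Gaussian of variance $1/(8\beta)$.

**Theorem 2 (the valleys).** *If $p\to0$ and $Np\to\infty$, then for all fixed $a<b$*
$$
p^2\log\Pr\big(a<\mathcal G-\lfloor N/2\rfloor<b\ \big|\ P=p\big)\longrightarrow-\frac\beta8\inf_{a<x<b}\operatorname{dist}(x,\mathbb Z)^2 .
$$

When $p$ is of order $1/N$, the speed $p^{-2}$ becomes $N^2$. Let $h(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. One always has $\mathcal S\ge h(\mathcal G)$. For $S>h(\theta)$ define
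$$
\Phi_g(\theta,S)=\max\big[(1-g)^2\log A+g^2\log B\big], \tag{2}
$$
where the maximum is over $A,B>0$ and $x\in\mathbb R/\mathbb Z$ such that
$$
A+B+h(x)=S,\qquad A-B+x\equiv\theta\pmod 1 .
$$

**Theorem 3 (total noise of order one).** *Let $g_N\to g\in(0,1)$ and $Ng_N\to\theta$ modulo $1$, and fix $S>h(\theta)$. Then*
$$
-\frac{2}{\beta N^2}\log\mathcal P(g_N,S/N)=C_N(g_N)+C_N(1-g_N)-\log4-\Phi_g(\theta,S)+o(1),
$$
*where $C_N(t)=t^2(\log Nt+\frac12)$. Suppose that all maximizers in (2) have the same $x$. Then, given $(G,P)=(g_N,S/N)$, one eigenvalue tends to $x$ modulo $1$ and all the others tend uniformly to $\{0,1\}$, in probability.*

**Corollary (phase diagram).** *In Theorem 3 let $g=1/2$ and $d=\operatorname{dist}(\theta,\mathbb Z)$. Define $S_c(d)$ by*
$$
d=2t-\tfrac52t^2+t^3,\qquad S_c=2t-\tfrac32t^2,\qquad 0\le t\le\tfrac12. \tag{3}
$$
*For $S>S_c(d)$, and in particular for $S>5/8$, all eigenvalues tend to $\{0,1\}$. For $S<S_c(d)$ exactly one stays away from $\{0,1\}$. For $d>0$, the derivative $\partial_S\Phi_{1/2}$ jumps across the line (3).*

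## The folded Coulomb gas

### An exact identity

Put
$$
u=\lambda(1-\lambda),\qquad \tau=\min(\lambda,1-\lambda),\qquad y=1-2\tau=\sqrt{1-4u},
$$
and regard $\tau$ and $y$ as functions of $u$. Let $\epsilon_i=+1$ if $\lambda_i>1/2$, and $\epsilon_i=-1$ otherwise. With $S=Np$, the conditional law is proportional to
$$
\mathsf M=\frac1{N!}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^\alpha\,\delta(\mathcal S-S)\,d\boldsymbol\lambda .
$$
Write $m=n-\bar n$. The signed measure
$$
\eta=\sum_i\epsilon_i\delta_{u_i}-\frac\alpha\beta\,\delta_0
$$
has mass $2m$, and
$$
\mathcal G=n-\eta(\tau)=\bar n+\tfrac12\eta(y). \tag{4}
$$

Let $\mathsf R_m$ be the probability law on $(0,\infty)^N$ proportional to
$$
|V(u^+)|^\beta\,|V(u^-)|^\beta\prod_i(u_i^-)^\alpha\ \delta\Big(\sum_i u_i-S\Big).
$$
Here $V$ is the Vandermonde product, and the groups $u^+$ and $u^-$ have $n$ and $N-n$ points. This is a pair of Laguerre ensembles with fixed total trace. On the sector with given $m$ we have
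$$
\mathsf M=Z(m)\,W\,\mathsf R_m,\qquad W=\mathbf 1_{\{\max u_i\le1/4\}}\exp\Big[\frac\beta2Q(\eta)+\sum_i\phi(u_i)\Big], \tag{5}
$$
where $Z(m)$ is a constant, $\phi=\alpha\log y$, and
$$
Q(\eta)=-\iint\log(1-\tau-\tau')\,d\eta\,d\eta .
$$

Indeed, $|\lambda-\lambda'|$ equals $|u-u'|/(1-\tau-\tau')$ for equal signs and $1-\tau-\tau'$ for opposite signs. Compensating the diagonal terms of $Q$ gives $\prod y_i^{\beta/2}$, and the Jacobian gives $\prod y_i^{-1}$. Finally, $\lambda^\alpha$ equals $(1-\tau)^\alpha$ for an open channel and $u^\alpha(1-\tau)^{-\alpha}$ for a closed one. The atom of $\eta$ at $0$ produces these powers of $1-\tau$.

### The weights of the sectors

The Laguerre–Selberg integral [14] gives
$$
Z(m)=\frac{L(n,0)\,L(N-n,\alpha)\,S^{D-1}}{\Gamma(D)},\qquad L(k,a)=\prod_{j=1}^k\frac{\Gamma(\beta j/2)\,\Gamma(a+1+\beta(j-1)/2)}{\Gamma(\beta/2)}.
$$
Here $D=D_++D_-$, with $D_+=D(n,0)$, $D_-=D(N-n,\alpha)$ and $D(k,a)=k(a+1)+\beta k(k-1)/2$. Note that $D-\beta m^2$ does not depend on $m$.

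Let $m_0$ be the allowed value of $m$ in $(-\frac12,\frac12]$, and put $Z_{N,S}=Z(m_0)$. Stirling's formula gives three estimates:
$$
\log\frac{L(k,a)}{\Gamma(D(k,a))}=-\frac\beta2k^2\Big(\log k+\frac12\Big)+O(1+k\log k), \tag{6}
$$
$$
\frac{Z(m)}{Z_{N,S}}=p^{\beta(m^2-m_0^2)}\exp O\Big(\frac{(1+|m|)^3}N\Big), \tag{7}
$$
$$
\log\frac{Z_{N-\ell,S-U}}{Z_{N,S}}\le\frac{\beta N}2\Big[(1+o(1))\,\ell\,(1-\log p)-(1-o(1))\frac U{2p}\Big]. \tag{8}
$$
The last holds for $\ell=o(N)$ and $0\le U<S$.

To check (7), observe that raising $n$ by one multiplies $Z$ by
$$
\frac{\Gamma(\beta(n+1)/2)\,\Gamma(1+\beta n/2)}{\Gamma(\beta(N-n)/2)^2}\cdot\frac{S^{\beta(2m+1)}\,\Gamma(D)}{\Gamma(D+\beta(2m+1))}.
$$
For $|m|\le N/4$ this is $p^{\beta(2m+1)}\exp O((1+m^2)/N)$. For larger $|m|$, (6) gives $\log Z(m)=(D-1)\log p+O(N^2)$, which suffices.

For (8), removing one particle at fixed $S$ changes $\log Z_{N,S}$ by $\frac{\beta N}2(1-\log p)+O(\log(N/p))$. We iterate this $\ell$ times and then use $(1-U/S)^{D-1}\le e^{-(D-1)U/S}$.

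### Fluctuations of the reference gas

It is enough to prove Theorems 1 and 2 along sequences on which $N$ has fixed parity and $p\to p_\infty\in[0,1/16)$. Below, $c$ and $C$ denote positive constants.

Let $\mu$ be the Marchenko–Pastur law $\frac1{2\pi}\sqrt{(4-r)/r}\,dr$ on $[0,4]$. Let $\mathcal H$ be the dual of the Sobolev space $H_0^3(-1,1)$. For $f\in H^3_0(-1,1)$, extended by zero, put
$$
f_p(r)=\frac{f(pr)-f(0)}p,\qquad f_0(r)=f'(0)\,r .
$$
Expand $f_{p_\infty}(r)=\sum_{j\ge0}a_jT_j(r/2-1)$ in Chebyshev polynomials on $[0,4]$, and define
$$
\omega(f)=a_0,\qquad v(f)=\frac1\beta\sum_j j\,a_j^2,\qquad \Lambda(z)=\sup_f\big[z(f)-\tfrac12v(f)\big].
$$
Since $v(f)\le C\|f\|^2$, we have $\Lambda(z)\ge c\|z\|^2$.

The difference and the sum of the two clouds are described by the following elements of $\mathcal H$:
$$
\zeta(f)=\sum_i\epsilon_if_p(u_i/p),\qquad \zeta'(f)=\sum_if_p(u_i/p)-2b_N(f).
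$$
The deterministic centring $b_N$ is defined in the Appendix. It satisfies $2b_N(f)/N\to\int f_{p_\infty}d\mu$, in the norm of $\mathcal H$. Note that $\eta=2m\delta_0+p\zeta$.

**Lemma.** *Under $\mathsf R_m$ the following hold as $N\to\infty$.*

*(i) For fixed $m$, $(\zeta,\zeta')$ converges in law to $(2m\omega+\Xi,\ \Xi')$. Here $\Xi$ is centred Gaussian with variance $v$, and $\Xi'$ is an independent Gaussian element whose law does not depend on $m$.*

*(ii) If $1\ll R\ll N$ and $m/R\to m_\infty\in\mathbb R$, then $(\zeta,\zeta')/R$ obeys the large deviation upper bound at speed $R^2$, with good rate function $\Lambda(z-2m_\infty\omega)+\Lambda(z')$.*

*(iii) For each $\varepsilon>0$ there are $\delta,c>0$ such that $\Pr(\|\zeta\|+\|\zeta'\|\ge\varepsilon N)\le e^{-cN^2}$ for $|m|\le\delta N$.*

*(iv) If $m=o(N)$ and $t_0>4$, then $\Pr(\max u_i>tp)\le e^{-cNt}$ for all $t\ge t_0$.*

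The proof is in the Appendix.

## Conditional fluctuations

We now prove Theorem 1. The weight $W$ contains the exponential of a quadratic form, so the main task is to show that it does not favour large fluctuations.

Fix $u_*\in(4p_\infty,1/4)$ and let $\mathcal A=\{\max u_i\le u_*\}$. Modify the functions $u,\tau,\phi$ and the kernel of $Q$ outside $[0,u_*]$, so that they become smooth with compact support in $(-1,1)$ or $(-1,1)^2$. Put $X=(m,\zeta,\zeta')$ and $\|X\|=|m|+\|\zeta\|+\|\zeta'\|$. On $\mathcal A$,
$$
\log W=2p\,b_N(\phi)+w(X),\qquad w(X)=\frac\beta2Q(2m\delta_0+p\zeta)+p\,\zeta'(\phi).
$$
Since $Q(\delta_0)=0$,
$$
|w|\le C\big(p|m|\,\|\zeta\|+p^2\|\zeta\|^2+p\|\zeta'\|\big). \tag{9}
$$
Set
$$
Y=Y_{N,S}=Z_{N,S}\,e^{2pb_N(\phi)}=Z_{N,S}\exp\Big[N\!\int\phi(p_\infty r)\,d\mu+o(N)\Big].
$$
By (i) and (iv), the total mass of $\mathsf M$ is at least $cY$.

### Step 1: the energy

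Suppose $p_\infty>0$. If $\Lambda(z-2m\omega)$ is finite, then $\eta=2m\delta_0+p_\infty z$ is a distribution of mass $2m$ on $[0,4p_\infty]$. On that interval,
$$
-\log|u-u'|=-\log p_\infty+2\sum_{j\ge1}\frac{T_j\,T_j}j,
$$
with the Chebyshev polynomials of the interval evaluated at $u$ and $u'$. This expansion gives
$$
-\beta m^2\log p_\infty+\Lambda(z-2m\omega)=\frac\beta4I(\eta),\qquad I(\eta)=-\iint\log|u-u'|\,d\eta\,d\eta. \tag{10}
$$
The weight $W$ replaces $I$ by
$$
\mathcal E(\eta)=I(\eta)-2Q(\eta)=\iint\log\frac{y+y'}{|y-y'|}\,d\eta\,d\eta .
$$
In the variable $t=\log y$ this kernel is $\log\coth(|t-t'|/2)$. Its Fourier transform is $\pi\tanh(\pi s/2)/s\ge c/(1+|s|)$. Thus $\mathcal E$ dominates the squared $H^{-1/2}$ norm. That norm dominates $I$, because $u\mapsto t$ is a smooth change of variable near $[0,4p_\infty]$. Hence
$$
\mathcal E(\eta)\ge c\,I(\eta). \tag{11}
$$

### Step 2: moderate fluctuations

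We claim that there are $R_0,\varepsilon_0,c>0$ such that, for large $N$,
$$
\mathsf M\big(\mathcal A,\ R\le\|X\|\le2R\big)\le Ye^{-cR^2}\qquad\text{for }R_0\le R\le\varepsilon_0N. \tag{12}
$$
If not, (12) fails along a subsequence with $1\ll R\ll N$. Only $O(R)$ values of $m$ contribute. Take the one that contributes most, and pass to a subsequence on which $m/R\to m_\infty$.

On the shell, $w/R^2$ is bounded and is uniformly close to $\frac\beta2Q(2m_\infty\delta_0+p_\infty\zeta/R)$. We apply (7), (ii) and the upper bound in Varadhan's lemma [15].

If $p_\infty>0$, then by (10) the decay rate is at least the infimum of $\frac\beta4\mathcal E(\eta)+\Lambda(z')$ over $\|(m_\infty,z,z')\|\ge1/2$. By (10), (11) and $\Lambda\ge c\|\cdot\|^2$, this is at least a positive constant that does not depend on the subsequence.

If $p_\infty=0$, then $w=o(R^2)$ by (9). The rate is infinite when $m_\infty\ne0$, by (7). When $m_\infty=0$ it is at least a positive constant, because $\Lambda\ge c\|\cdot\|^2$.

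For small $c$ this is a contradiction, and (12) follows. Summing over dyadic shells also gives
$$
\mathsf M(\mathcal A,\ \|X\|\le\varepsilon_0N)\le CY. \tag{13}
$$

### Step 3: macroscopic fluctuations

Let $p_\infty=0$. We always have $\|X\|\le CN$, so $w=o(N^2)$. Then (7) and (iii) give
$$
\mathsf M(\mathcal A,\ \|X\|>\varepsilon_0N)\le Ye^{-cN^2}. \tag{14}
$$

Now let $p_\infty>0$. Let $\rho^\star$ be the law of $\lambda$ when $u/p_\infty$ has law $\mu$ and the sign is fair. The logarithmic potential of $\mu$ gives
$$
2\int\log|\lambda-\lambda'|\,d\rho^\star(\lambda')=\log p_\infty+\frac u{2p_\infty}-1-\psi\Big(\frac u{p_\infty}\Big), \tag{15}
$$
where $\psi=0$ on $[0,4]$ and $\psi(r)=\frac12\int_4^r\sqrt{1-4/t}\,dt$ for $r>4$.

Let $\rho$ be a probability measure with $\int u\,d\rho=p_\infty$. By (15), its logarithmic energy exceeds that of $\rho^\star$ by the energy of $\rho-\rho^\star$ plus $\int\psi(u/p_\infty)\,d\rho$. So $\rho^\star$ is the unique minimizer. Its energy is $e^\star=\frac14-\frac12\log p_\infty$, and (6) shows that $\log Y=-\frac\beta2N^2e^\star+o(N^2)$.

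Fix a weak neighbourhood of $\rho^\star$. By truncation of the logarithm and compactness, $|V(\boldsymbol\lambda)|^\beta\le Ye^{-cN^2}$ whenever $\mathcal S=S$ and the empirical measure lies outside this neighbourhood.

Also $\int\prod\lambda_i^\alpha\,\delta(\mathcal S-S)\,d\boldsymbol\lambda\le C^N$. Indeed, this integral is an $N$-fold convolution of a compactly supported function in $L^{1+\varepsilon}$, and a fixed convolution power of that function is bounded by Young's inequality.

After discarding mass $o(Y)$, we may therefore assume that the empirical measure is within $o(1)$ of $\rho^\star$. On $\mathcal A$ this implies $\|X\|=o(N)$.

### Step 4: eigenvalues in the gap

Suppose that $\ell\ge1$ of the $u_j$ exceed $u_*$, and let $U$ be their sum. Then $\ell=o(N)$. This follows from Step 3 if $p_\infty>0$, and from $\ell\le S/u_*$ if $p_\infty=0$.

The other particles form a configuration in $\mathcal A$ with parameters $(N-\ell,S-U)$. Their noise per channel again tends to $p_\infty$. By (13) and Step 3, their mass is at most $CY_{N-\ell,S-U}$. This bound is uniform, since it holds along every sequence of choices of $(\ell,U)$.

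The interactions among the $\ell$ particles are at most $1$, and integrating their weights $\lambda^\alpha$ gives at most $C^\ell$. It remains to bound their interaction with the others.

If $p_\infty>0$, truncating the logarithm gives
$$
\sum_i\log|\lambda_j-\lambda_i|\le N\int\log|\lambda_j-\lambda'|\,d\rho^\star(\lambda')+o(N),
$$
uniformly in $\lambda_j$. Combining (15) with (8), all terms cancel except
$$
-\frac{\beta N}2\sum_j\big[\psi(u_j/p_\infty)+o(1)\big]\le-cN\ell .
$$

If $p_\infty=0$, we bound this interaction by $1$. The right side of (8) is at most $-cN\ell/p$, since $U\ge\ell u_*$.

In both cases the sum over $\ell\ge1$ is at most
$$
Ye^{-cN/p}. \tag{16}
$$

### Step 5: the limit law

Steps 2–4 show that, under the conditional law, $\mathcal A$ has probability tending to one and $X$ is tight. On bounded sets $w$ converges uniformly to a bounded continuous function. The limit law is therefore obtained by weighting the Gaussian laws in (i) by $e^w$ and by (7). The field $\Xi'$ contributes a factor that does not depend on $(m,\Xi)$, and this factor cancels on normalizing.

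If $p_\infty=0$, then $w\to0$. Also $\omega(\tau)=2$ and $v(\tau)=4/\beta$. So $m$ has weights asymptotically proportional to $p^{\beta m^2}$. Given $m$,
$$
\frac{n-\mathcal G}p=\zeta(\tau)\ \Longrightarrow\ 4m+\frac2{\sqrt\beta}\,\mathcal N .
$$
This agrees with the theorem, since $q\sim p$, $\Delta=1-4p+O(p^2)$ and $\sigma\sim2p/\sqrt\beta$.

If $p_\infty>0$, write $p$ for $p_\infty$ in the rest of this step. By (4) we need
$$
p^{\beta m^2}\Big\langle\exp\Big[\frac\beta2Q(\eta)+\frac s2\eta(y)\Big]\Big\rangle,\qquad\eta=2m\delta_0+p(2m\omega+\Xi). \tag{17}
$$
On the interval $\kappa'\le y\le1$ define
$$
d\nu_0=\frac{dy}{K\sqrt{(1-y^2)(y^2-\kappa'^2)}},\qquad d\nu_1=\frac{(y^2-E/K)\,dy}{\pi\sqrt{(1-y^2)(y^2-\kappa'^2)}}.
$$
Their masses are $1$ and $0$, and direct integration gives
$$
\nu_0(y)=\Delta,\qquad \nu_1(y)=\tfrac12(1-8p-E/K)=2\beta\sigma^2 .
$$

The potential of a measure for the kernel of $\mathcal E$ is the logarithmic potential of its odd extension in $y$. The odd extensions of $\nu_0$ and $\nu_1$ have Cauchy transforms
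$$
\frac{\pi/K}{\sqrt{(z^2-1)(z^2-\kappa'^2)}},\qquad\frac{z^2-E/K}{\sqrt{(z^2-1)(z^2-\kappa'^2)}}-1 .
$$
Integrating from $0$, we find that on $[\kappa',1]$ the potential of $\nu_0$ is the constant $\pi K'/K$. The potential of $\nu_1$ is $y$ plus a constant.

Use the Cameron–Martin formula to move the mean of $\eta$ to $\eta_*=2m\nu_0+(s/\beta)\nu_1$. This is allowed, since the shift has zero mass and finite energy. By (10), the expression (17) becomes
$$
e^{-\frac\beta4\mathcal E(\eta_*)+\frac s2\eta_*(y)}\Big\langle\exp\Big[\frac\beta2Q(p\Xi)-\frac\beta2\mathcal E(\eta_*,p\Xi)+\frac s2\,p\Xi(y)\Big]\Big\rangle .
$$
The potential of $\eta_*$ is $sy/\beta$ plus a constant, and $\Xi$ has zero mass. So the two terms linear in $\Xi$ cancel. The remaining average does not depend on $m$ or $s$, and it is finite by (13) and Fatou's lemma. Since $\mathcal E(\nu_0,\nu_1)=0$ and $\mathcal E(\nu_1)=\nu_1(y)$, the prefactor is
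$$
q^{\beta m^2}\exp\big(s\Delta m+\tfrac12s^2\sigma^2\big).
$$
This proves weak convergence to the stated law.

### Step 6: total variation

Fix $m$. Call the *shape* of a group of points the vector obtained by dividing them by their sum. Under $\mathsf R_m$, the variable $\xi=\sum_i\epsilon_iu_i/p$ is independent of the two shapes. Its density is proportional to
$$
(1+\xi/N)^{D_+-1}(1-\xi/N)^{D_--1},\qquad D_\pm=\beta N^2/8+O(N). \tag{18}
$$
This density is uniformly Lipschitz on bounded sets.

Insert Lipschitz cutoffs to large bounded values of $\|X\|$ and $\xi$, and then drop the indicator of $\mathcal A$. By tightness and (iv), the cost in total variation is arbitrarily small.

At fixed shapes, $X$ is uniformly Lipschitz in $\xi$. Moreover, $\partial\zeta(\tau)/\partial\xi$ converges to $\int r\,\tau'(p_\infty r)\,d\mu>0$, uniformly on the support of the cutoffs. So the weighted density of $\zeta(\tau)$ is within $o(1)$ in $L^1$ of a uniformly Lipschitz function with bounded support. Averaging over shapes preserves this property.

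The densities are therefore precompact in $L^1$, and weak convergence implies convergence in total variation. This proves Theorem 1. ∎

## Joint large deviation functions

### Proof of Theorem 2

Take $R=1/p$, so that $1\ll R\ll N$. Fix a large constant $M$. By (12), (14) and (16), the complement of $\mathcal A\cap\{\|X\|\le MR\}$ has conditional probability at most $e^{-cM^2R^2}$ for large $N$. On this set, (9) gives $w=O(R)$, and
$$
\mathcal G=n-\zeta(\tau)/R.
$$

For the upper bound, (7) shows that values of $m$ of order $R$ are negligible at speed $R^2$. For $m=o(R)$, part (ii) bounds the rate for $\zeta(\tau)/R\simeq x$ from below by $x^2/(2v(\tau))=\beta x^2/8$. Since $|\zeta(\tau)|/R\ge\operatorname{dist}(\mathcal G,\mathbb Z)$, the upper bound follows on letting $M\to\infty$.

For the lower bound, take $x\in(a,b)$, let $j$ be a nearest integer, and set $n=\lfloor N/2\rfloor+j$. By (7) this choice costs only a power of $p$. By (18), the event $|\xi/R-(j-x)|<\varepsilon$ has $\mathsf R_m$-probability at least
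$$
\exp\big[-R^2\big(\beta(x-j)^2/8+o(1)\big)\big].
$$
On $\mathcal A$ we have $\xi=\zeta(u)$, and $v(\tau-u)=0$. By (ii) and (iv), the events $\mathcal A^c$, $\{|\zeta(\tau-u)|>\varepsilon R\}$ and $\{\|X\|>MR\}$ have exponentially smaller probability when $M$ is large. On what remains, $\mathcal G-\lfloor N/2\rfloor$ is within $2\varepsilon$ of $x$. ∎

### Proof of Theorem 3

**An inequality.** For any finite set of eigenvalues put
$$
e=\sum u_j-h\Big(\sum\lambda_j\Big),\qquad s=\sum\tau_j,\qquad t=s-\tau_1,
$$
where $\tau_1$ is the largest of the $\tau_j$. Then
$$
e\ge\min(t^2,\ t/2). \tag{19}
$$
To see this, note that $\sum u_j\ge s(1-\tau_1)$ and $\operatorname{dist}(\sum\lambda_j,\mathbb Z)\le s$. If $s\le1/2$, then $e\ge s(1-\tau_1)-s(1-s)=st\ge t^2$. If $s>1/2$, then $e\ge s(1-\tau_1)-\frac14\ge t/2$.

**Three groups.** Split the eigenvalues into a lower group in $[0,N^{-1/2}]$, an upper group in $[1-N^{-1/2},1]$, and a middle group. Since $\sum\tau_i\le2S$, the middle group has $O(\sqrt N)$ members. The lower and upper groups then have
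$$
k_-=N(1-g_N)+O(\sqrt N),\qquad k_+=Ng_N+O(\sqrt N)
$$
members. Let $A$ and $B$ be the sums of the $u_i$ over the lower and upper groups.

Fix the shapes of these two groups and the middle eigenvalues. Then $\mathcal S$ is $A+B$ plus a constant, while $\partial_A\mathcal G$ and $-\partial_B\mathcal G$ lie in $[1,2]$. So the constraints on $\mathcal G$ and $\mathcal S$ determine at most one pair $(A,B)$, with Jacobian between $2$ and $4$.

Since $\sum\tau_i\le2S$, passing from $\lambda$ to $u$ within the two groups changes the integrand by a factor $e^{O(N)}$. The integral over the two shapes is evaluated by (6). Together with the powers of $A$ and $B$, it contributes
$$
A^{D(k_-,\alpha)-1}B^{D(k_+,0)-1}\exp\Big[-\frac\beta2N^2\big(C_N(g_N)+C_N(1-g_N)\big)+o(N^2)\Big], \tag{20}
$$
where $A$ and $B$ are to be bounded over the shapes considered. By Selberg's integral, the normalization of (1) is $\exp[-\frac\beta2N^2\log4+o(N^2)]$.

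**Upper bound.** Bound all the remaining interactions by $1$. The integral over the middle group and the sum over group sizes contribute $e^{O(\sqrt N)}$.

Let $x$ be the sum of the middle eigenvalues modulo $1$, and let $e$ be as in (19) for the middle group. Every limit point of $(A,B,x,e)$ satisfies
$$
A+B+h(x)+e=S,\qquad A-B+x\equiv\theta .
$$
Limit points with $AB=0$ give exponent $-\infty$. For the others, $(A+e/2,B+e/2,x)$ is admissible in (2). Hence
$$
(1-g)^2\log A+g^2\log B\le\Phi_g(\theta,S),
$$
with equality only if $e=0$ and $x$ is optimal. By compactness, (20) gives the upper bound.

**Lower bound.** By continuity, choose a nearly optimal admissible triple $(A_0,B_0,x_0)$ with $x_0\in(0,1)$. Keep exactly one middle eigenvalue, within $1/N$ of $x_0$. Let $k_+$ be the integer nearest to $Ng_N-(A_0-B_0+x_0)$.

Restrict to shapes whose entries are at most $C/N$. These carry a fraction $1-o(1)$ of the shape integrals, by the proof of (iv). For such shapes the constraints have a solution $(A,B)=(A_0,B_0)+o(1)$. The product of all interactions between different groups is at least $e^{-CN}$. So (20) gives the matching lower bound.

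**The eigenvalues.** The equality case above shows that, with conditional probability tending to one, $e$ is small and $x$ is close to its optimal value. By (19), $t$ is then small as well. Thus all middle eigenvalues except the one with largest $\tau$ have small total distance from $\{0,1\}$, and the remaining one is close to $x$ modulo $1$. If the middle group is empty, then $x=0$ and there is nothing more to prove. ∎

## Phase diagram

We now prove the Corollary. For $g=1/2$, problem (2) is to maximize $AB$. By symmetry take $\theta=d$, and lift $x$ to the real number with $A-B=d-x$. Then
$$
4AB=(S-h(x))^2-(d-x)^2 .
$$
Replacing $x$ by $\min(\operatorname{dist}(x,\mathbb Z),d)$ increases neither $h(x)$ nor $|d-x|$. It strictly decreases one of them unless $x\in[0,d]$, or $d=1/2$ and $1-x\in[0,d]$. Therefore
$$
\Phi_{1/2}=\frac14\log\Big(\frac14\max_{0\le x\le d}\Pi(x)\Big),\qquad\Pi(x)=(S-x+x^2)^2-(d-x)^2 .
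$$
We have
$$
\Pi(x)-\Pi(0)=2x(1-x)\big(s_d(x)-S\big),\qquad s_d(x)=\frac{2d-2x^2+x^3}{2(1-x)} .
$$
The derivative $s_d'(x)$ has the sign of $d-(2x-\frac52x^2+x^3)$. The cubic in brackets increases from $0$ to $1/2$ on $[0,1/2]$, and is at least $x$ there. So $s_d$ has a unique maximum on $[0,d]$, at the point $t$ given by (3), and its value is $S_c(d)$.

For $S>S_c(d)$ the only maximizer of $\Pi$ is $x=0$. All eigenvalues then tend to $\{0,1\}$, and
$$
\Phi_{1/2}=\frac14\log\frac{S^2-d^2}4 .
$$

For $S<S_c(d)$ the maximizer is positive. If $d<1/2$, it is interior, because $\Pi'(d)<0$. If $d=1/2$, then $\Pi$ is symmetric about $1/2$. In both cases the maximizer is a local maximum of $\Pi$ on $\mathbb R$, and a monic quartic has at most one. Theorem 3 then gives exactly one partially open channel. For $d=1/2$ its transmission tends to $1/2$.

On the line (3), the maximizer jumps from $t$ to $0$. Hence $\partial_S\Pi=2(S-h(x))$ jumps by $2t(1-t)$, and the transition is of first order. Finally, $S_c$ increases with $d$ up to $S_c(1/2)=5/8$. ∎

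For large $S$, the cost of a fractional conductance is
$$
-\frac{\beta N^2}8\log\Big(1-\frac{d^2}{S^2}\Big)\simeq\frac{\beta d^2}{8p^2},
$$
in agreement with Theorem 2.

## Conclusions

In summary, a large chaotic cavity whose shot noise is below half the typical value, by any fixed margin, has a conductance distributed on a comb. The spacing is $\mathrm{AGM}(1,\sqrt{1-16p})$ conductance quanta. As the noise decreases, the spacing tends to one and the valleys deepen. When the total noise is of order one, their depth reaches the speed $N^2$ of the Coulomb gas itself. The edge $P=0$ of the phase diagram of [6] then resolves into a periodic structure, which at $g=1/2$ has the first order line (3).

We have not treated $p\ge1/16$, the critical window around $p=1/16$, or unequal leads.

## Appendix

We prove the Lemma.

**The matrix model.** Let $r_1,\dots,r_k$ have density proportional to $|V(r)|^\beta\prod r_i^ae^{-\beta Nr_i/4}$. By [11], the numbers $\pm\sqrt{r_i}$ are distributed as the eigenvalues of a symmetric tridiagonal $2k\times2k$ matrix $J$. Its diagonal is zero, and its off-diagonal entries are independent scaled chi variables:
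$$
J_{i,i+1}=\sqrt{\frac2{\beta N}}\ \chi_{d_i},\qquad d_{2j-1}=2a+2+\beta(j-1),\quad d_{2j}=\beta j .
$$
Write $\bar J=\langle J\rangle$ and $\tilde\chi_i=\chi_{d_i}-\langle\chi_{d_i}\rangle$. Then
$$
\bar J_{i,i+1}=\sqrt{i/N}+O\big((Ni)^{-1/2}\big),
$$
and $\operatorname{Var}\tilde\chi_i\to1/2$ as $i\to\infty$. We also have
$$
\log\langle e^{s\tilde\chi_i}\rangle\le\min\Big(Cs^2,\ \frac{s^2}4+\frac{Cs^2(1+|s|)}{\sqrt i}\Big). \tag{21}
$$

To prove (21), consider the tilted density proportional to $x^{d-1}e^{-x^2/2+sx}$, with $d\ge1$. The Brascamp–Lieb inequality [16] states that $\operatorname{Var}x\le\langle1/H''\rangle$ for a density $e^{-H}$ with $H''>0$. With Jensen's inequality it gives
$$
\operatorname{Var}x\le\frac{\langle x^2\rangle}{\langle x^2\rangle+d-1}.
$$
Integration by parts gives $\langle x^2\rangle=d+s\langle x\rangle$, so $\langle x^2\rangle\le(\sqrt d+|s|)^2$. Integrating the variance bound twice in $s$ yields (21). The finitely many variables with $d_i<1$ are sub-Gaussian and only affect $C$.

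**Linearization.** Put $F(t)=f_p(t^2)/2$, so that $\sum_if_p(r_i)=\operatorname{Tr}F(J)$. Since $f$ is supported in $[-1,1]$, we have $\|F''\|_\infty\le C\|f\|_{C^2}$, uniformly in $p$. The Hessian of $\operatorname{Tr}F$ in the Hilbert–Schmidt norm is bounded by $\|F''\|_\infty$. Hence
$$
\operatorname{Tr}F(J)=\operatorname{Tr}F(\bar J)+\mathcal L(f)+\mathcal R(f),\qquad\mathcal L(f)=\sum_ic_i(f)\,\tilde\chi_i, \tag{22}
$$
where $c_i(f)=2\sqrt{2/(\beta N)}\,F'(\bar J)_{i,i+1}$. Since $\|\bar J\|\le3$ for large $N$,
$$
|c_i(f)|\le\frac{C\|f\|_{C^1}}{\sqrt N},\qquad|\mathcal R(f)|\le\frac{C\|f\|_{C^2}}N\sum_i\tilde\chi_i^2 .
$$

Define $b_N(f)$ to be $\operatorname{Tr}F(\bar J)$ for $k=\lfloor N/2\rfloor$ and $a=0$. We need the two cases $(k,a)=(n,0)$ and $(N-n,\alpha)$. After padding with zeros, their mean matrices differ from the one defining $b_N$ by $O(1+|m|)$ in trace norm. Therefore
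$$
|\operatorname{Tr}F(\bar J)-b_N(f)|\le C(1+|m|)\,\|f\|_{C^1}. \tag{23}
$$
The sub-Gaussian bound in (21) gives
$$
\big\langle e^{c\|\mathcal L\|_{H^{-2}}^2}\big\rangle\le C,\qquad\Pr\big(\|\mathcal R\|_{(C^2)^*}>t\big)\le e^{CN-cNt}. \tag{24}
$$
For the first bound, expand $\|\mathcal L\|^2_{H^{-2}}$ in an orthonormal basis and use Jensen's inequality with $\sum_i\|c_i\|^2_{H^{-2}}\le C$. The second follows from $\langle\exp(c\sum\tilde\chi_i^2)\rangle\le e^{CN}$. Balls for both norms in (24) are relatively compact in $\mathcal H$.

**Limits.** Let $m=o(N)$. First replace $f_p$ by the monomial $r^j$ and expand the traces over closed paths, as in [12].

Each added pair of rows increases $\operatorname{Tr}F(\bar J)$ by $\binom{2j}j+o(1)$. Apart from boundedly many indices,
$$
c_i=\sqrt{\frac2{\beta N}}\Big[j\binom{2j}j\Big(\frac iN\Big)^{j-1/2}+o(1)\Big].
$$
Changing the exponent from $0$ to $a$ shifts $\langle\chi_{d_i}\rangle$ by $(a+o(1))/\sqrt{d_i}$ for odd $i$. This adds $\frac a\beta\binom{2j}j+o(1)$ to $\operatorname{Tr}F(\bar J)$. Also $2b_N/N\to\binom{2j}j/(j+1)=\int r^jd\mu$.

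The Chebyshev coefficients of $r^j$ are $a_0=\binom{2j}j$ and $a_s=2\binom{2j}{j-s}$, and
$$
\sum_{s\ge1}s\binom{2j}{j-s}\binom{2l}{l-s}=\frac{jl}{2(j+l)}\binom{2j}j\binom{2l}l .
$$
For polynomials we thus obtain
$$
\operatorname{Tr}F(\bar J)-b_N(f)=\Big(k-\lfloor N/2\rfloor+\frac a\beta\Big)\omega(f)+o(1+|m|),\qquad\sum_ic_i(f)^2\to v(f). \tag{25}
$$
For polynomials, $\mathcal R$ is a sum of $O(N)$ local terms of degree at least two in the $\tilde\chi_i/\sqrt N$. Its variance is $O(1/N)$. Its mean is asymptotic to a Riemann sum whose limit does not depend on $m$ or $a$.

Now approximate $f_{p_\infty}$ by polynomials in $C^2[0,9]$. On the event $\|J\|\le3$, whose probability tends to one, the bounds above involve only this interval. So (25), the limit of $b_N/N$ and the convergence of $\mathcal R$ to a constant extend to all test functions. By compactness, the deterministic limits hold in the norm of $\mathcal H$.

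**Fixing the trace.** Take independent ensembles with $(k,a)=(n,0)$ and $(N-n,\alpha)$, and let $T$ be the sum of all their points. Then $u=Sr/T$ has law $\mathsf R_m$ and is independent of $T$. The variable $T$ is Gamma distributed, with mean $N+O(1+m^2/N)$ and bounded variance.

Passing from $r$ to $u/p=Nr/T$ changes $\zeta$ and $\zeta'$ by $O(|T-N|)$ in norm. For (ii)–(iv) we may condition on $|T-\langle T\rangle|\le C$. This event has probability at least $1/2$ and does not affect the law of $u$. The rescaling is then negligible on the scales considered there.

**Proof of (i).** By (22)–(25) and Lindeberg's theorem, the two centred fields converge to independent Gaussian elements, each of variance $v/2$. Their sum and difference are therefore independent. The difference has mean $(2n-N-\alpha/\beta)\omega=2m\omega$, and the mean of the sum does not depend on $m$.

The rescaling adds $\frac12(N-T)\int rf'(p_\infty r)\,d\mu+o(1)$ to each of the two fields. This leaves the difference unchanged in the limit. Since $T$ is itself a statistic of the sum, (i) follows.

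**Proof of (ii).** By (21) and (25),
$$
\log\langle e^{R\mathcal L(f)}\rangle\le\tfrac14R^2v(f)+o(R^2),
$$
because the error terms in (21) add up to $O(R^2N^{-1/2}+R^3/N)$. By (24), $\mathcal L/R$ is exponentially tight and $\mathcal R/R$ is negligible at speed $R^2$.

For an exponentially tight family, a bound on the limiting logarithmic moment generating function implies the large deviation upper bound with its Legendre transform as rate [15, Theorem 4.5.3]. We apply this to the two independent fields. Adding the means from (25) and passing to the sum and difference gives (ii).

**Proof of (iii) and (iv).** Part (iii) follows from (22)–(24). For (iv), note that $\max r_i\le4\max J_{i,i+1}^2$ and $\bar J_{i,i+1}\le1+o(1)$. The claim follows from (21) and a union bound. ∎
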